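# Noisy Interactive Graph Search on DAGs: Tight Minimax Query Bounds and Their Asymptotic Constants

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Interactive graph search (IGS) locates a hidden target in a directed acyclic graph by asking whether chosen nodes can reach it. For a noisy oracle, Linghu et al. recently bounded the expected number of queries by $O(\log n/\lambda)$. At a fixed noise level this is of order $d\log n/\epsilon$, where $n$ is the number of nodes, $d$ bounds the out-degree, and $\epsilon$ is the failure threshold. We replace this bound by the minimax optimal one. Suppose that each answer is wrong with conditional probability at most a known $e\in(0,1/2)$, and that a randomized algorithm may fail with probability at most $\epsilon\le 1/4$ on every target. As $d$ and $\log_d n$ both grow, the optimal expected number of queries on the worst hierarchy and target is

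$$(1+o(1))\left[\frac{(1-\epsilon)\,d\log_d n}{2(1-2e)^2}+\frac{d\ln(1/\epsilon)}{\mathrm{kl}(e,1-e)}\right],$$

uniformly in $e$ and $\epsilon$. For all $n>d\ge2$, the same expression is tight up to absolute constants. We also give an algorithm that is told nothing about the error rates. For each fixed $e<1/2$, it attains the same asymptotic formula with $\mathrm{kl}(e,1/2)$ in place of $\mathrm{kl}(e,1-e)$. This change is unavoidable for algorithms that must be correct for all node-dependent error rates below $1/2$.

## 1 INTRODUCTION

Many labeling tasks ask for the most specific concept in a hierarchy that describes an object. Interactive graph search [17] solves such tasks with questions of the form "does the object belong under node $q$?". Crowd workers answer these questions, so every query costs money and some answers are wrong. The following example shows that how queries are repeated matters.

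**Example 1.** An image belongs under exactly one of the $d$ children of *Animal*, and each answer is independently wrong with probability $0.1$. Settling every child reliably by a majority vote takes order $\log d$ queries per child. Instead, visit the children in random order and leave a child as soon as its "no" answers outnumber its "yes" answers by one. If all children are left, make another pass with margin two, and so on. The process eventually stays at the correct child. Until then, each wrong child is queried only $1/(2\cdot0.8^2)\approx0.78$ times on average. □

With a perfect oracle, $\Theta(d\log_d n)$ queries are necessary and sufficient in the worst case [14, 17]. Cong et al. [4] introduced the noisy problem with known error rates. Linghu et al. [13] proposed IGS-RTA, which greedily reduces the entropy of the posterior. Their main result (Theorem 2 of [13]) bounds the expected number of queries by $O(\log n/\lambda)$. For a common error rate $e$,

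$$\lambda=\mathcal H\Big(e+\frac{\epsilon(1-2e)}{d+1}\Big)-\mathcal H(e)\le\frac{\epsilon\,\mathrm{kl}(e,1-e)}{d+1},$$

where $\mathcal H$ is the binary entropy and the inequality follows from concavity. Their Theorem 3 gives a weaker bound when the error rates are estimated online. Table 1 lists the closest bounds that we know.

**Table 1: Query bounds for fixed $e$, with $L=\log_d n$.** The two middle rows bound every execution. The others bound the expectation.

| Method | Hierarchy | Queries |
|---|---|---|
| Linghu et al. [13] | DAG | $O(d\log n/\epsilon)$ |
| Dereniowski et al. [7] | tree | $O(d\log d\,(\log n+\log(1/\epsilon)))$ |
| Lu et al. [14] with majority voting | DAG | $O(dL\log(dL/\epsilon))$ |
| This paper | DAG | $\Theta(dL+d\log(1/\epsilon))$ |

**Challenges.** Three difficulties stand in the way of a sharp bound. (i) At fixed noise, a query to a child of posterior mass $1/d$ reveals only $O(1/d)$ information, so a query-by-query entropy argument stops at $d\log n$. (ii) The descendants of different children overlap in a DAG. (iii) A lower bound must handle algorithms that query several levels in an interleaved way.

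We address the first two by measuring progress over whole scans of the kind in Example 1, after removing the few heavy children. We address the third by assigning each wasted query to a unique pair of neighboring targets. Our contributions, all for $\epsilon\le1/4$, are as follows.

- Given a bound $e<1/2$ on the error probabilities, we design an algorithm for arbitrary DAGs and positive priors. Its error and cost guarantees hold for every target (Theorem 1).
- We prove a lower bound on complete $d$-ary trees (Theorem 2). It determines the minimax expected cost up to absolute constants for all $n>d\ge2$, and up to a factor $1+o(1)$ as $d,\log_d n\to\infty$ (Theorem 3).
- We remove the knowledge of $e$ (Theorem 4). For fixed $e$ and $d,\log_d n\to\infty$, this leaves the term in $n$ unchanged and multiplies the term in $\epsilon$ by a factor that we determine exactly (Theorem 5).

**Roadmap.** Section 2 defines the problem. Section 3 presents the algorithm, Section 4 proves its optimality, and Section 5 treats unknown error rates. Section 6 reviews related work, Section 7 discusses limitations, and Section 8 concludes. All proofs are in the Appendix.

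## 2 PRELIMINARY

A hierarchy is a single-rooted DAG $H=G(V,E)$ with at most $n$ nodes. Node $v$ has out-degree $d_v\le d$, where $d\ge2$. Let $R(q)$ be the set of nodes reachable from $q$, including $q$. For the hidden target $t$, the true answer to a query at $q$ is "yes" exactly when $t\in R(q)$. We are given a positive prior $p$ on $V$, which may be uniform. We write $N$ for the number of queries and $\mathrm{kl}(x,y)$ for the Bernoulli Kullback–Leibler divergence in nats.

**Definition 1 (Oracles).** Let $0<e<1/2$. An oracle is *$e$-bounded* if each answer is wrong with probability at most $e$, conditionally on the whole preceding execution. It is *node-wise* if answers are independent and an answer at $q$ is wrong with a fixed probability $e_q$. It is *uniform* if it is node-wise with all $e_q=e$.

Node-wise oracles are the model of [4, 13]. Known rates above $1/2$ can be handled by flipping answers. An $e$-bounded oracle may also change its error rates over time.

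**Definition 2 (Minimax Query Complexity).** A randomized algorithm is *$\epsilon$-correct* against an oracle if, for every target, it halts almost surely and returns the target with probability at least $1-\epsilon$. Its *cost* is the supremum of $\mathbb E[N]$ over targets and $e$-bounded oracles. For each hierarchy, take the infimum of the cost over algorithms that are $\epsilon$-correct against all $e$-bounded oracles. Then $N^*(n,d,e,\epsilon)$ is the maximum of this value over hierarchies.

Throughout, $0<\epsilon\le1/4$, and all constants hidden by $O(\cdot)$ and $\Theta(\cdot)$ from here on are absolute. Table 2 collects the notation.

**Table 2: Notations.**

| Symbol | Meaning |
|---|---|
| $\gamma$, $\rho$ | $1-2e$ and $e/(1-e)$ |
| $D$ | $\mathrm{kl}(e,1-e)=\gamma\ln(1/\rho)$, which is at least $2\gamma^2$ |
| $C$ | $\mathrm{kl}(e,1/2)$, which is at least $\gamma^2/2$ |
| $\Lambda$ | $\ln(1/\epsilon)$ |
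| $L$, $\ell_t$ | $\log_d n$ and $\log_d(1/p(t))$ |
| $\xi$ | $\ln\ln(8d)/\ln d$, which is bounded, is at least $1/\ln d$, and tends to $0$ |

Lemma 1 of [13] takes $d$ from a spanning tree. We use the out-degree of the DAG, because an arbitrary spanning tree cannot control the cost. For example, take a path of $k$ nodes that all point to the same $k$ sinks. It has a spanning tree of degree $3$, yet only queries at the sinks distinguish the sinks, so $\Omega(k)$ queries are needed.

## 3 NOISY INTERACTIVE GRAPH SEARCH

We first describe the querying strategy and then state its guarantees.

### 3.1 Scan-Driven Strategy

A *claim* is a statement "$t\in R(q)$" or "$t\notin R(q)$". To *probe* it is to query $q$. If $x$ answers have supported the claim and $y$ have opposed it, its *counter* is $x-y$. The error rate enters our algorithm only through the rule that decides claims.

**Definition 3 (Evidence Rule).** An evidence rule for $e$ is a function $F(x,y)\ge0$, nondecreasing in $x$ and nonincreasing in $y$, with two properties.

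- **(R1)** $F(0,0)=1$, $F(x,x)\le1$, and $eF(x+1,y)+(1-e)F(x,y+1)\le F(x,y)$.
- **(R2)** There are $0<\alpha\le\beta$ with $\mu:=(1-e)\alpha-e\beta>0$, and a positive, increasing, concave function $z$ on $(0,\infty)$, such that $\alpha x-\beta y\ge z(a)$ implies $F(x,y)\ge\exp(a)$.

A claim is *accepted at level* $a>0$ when $F(x,y)\ge\exp(a)$, and *rejected at level* $a$ when $F(y,x)\ge\exp(a)$. We put $T(a)=(z(a)+\alpha)/\mu$.

When $e$ is known, we use the *informed rule* $F(x,y)=\rho^{\,y-x}$, which is Wald's likelihood ratio. It satisfies (R1) with equality, and (R2) with $\alpha=\beta=\ln(1/\rho)$, $\mu=D$ and $z(a)=a$. Hence

$$T(a)=a/D+1/\gamma.\tag{1}$$

The procedure Test$(q)$ probes a fresh claim "$t\in R(q)$" until it is accepted or rejected at level $a$. The procedure Scan extends Example 1. Note that all its claims are false exactly when $t=u$.

**Algorithm 1: Scan$(u,a,b)$**

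1. List the fresh claims "$t\notin R(u)$" and "$t\in R(c)$" for each child $c$ of $u$. Reverse the list with probability $1/2$.
2. For passes $k=1,2,\dots$, visit the unrejected claims in list order. Probe the visited claim until it is accepted at level $a$, is rejected at level $b$, or has counter $-k$. Counts persist between passes.
3. As soon as a claim is accepted, return it. As soon as all claims are rejected, return *none*.

A scan can cost order $d/\gamma^2$, so we want it to shrink the search space by a factor close to $d$. Algorithm 2 ensures this by testing the heavy children first. Its parameters are

$$\theta=\min\Big\{\frac14,\frac{\ln^3(8d)}{d}\Big\},\qquad a=\ln\big(32d(d+1)\big),\qquad b_j=\ln\frac{j(j+1)}{\epsilon}.$$

**Algorithm 2: IGS-Scan**

Set $w\leftarrow p$ and repeat the following *round*.

1. *Pivot.* Start at the root and move to a child $c$ with $w(R(c))>1/2$ as long as one exists. Call the final node $u$.
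2. *Heavy children.* Set $U\leftarrow\emptyset$. For each child $c$ of $u$ in turn, if $w(R(c)\setminus U)>\theta$, call $c$ *heavy* and add $R(c)$ to $U$. The other children are *light*.
3. *Tests.* If Test$(u)$ rejects, set $A\leftarrow V\setminus R(u)$ and go to step 5. Otherwise test the heavy children in turn. At the first accepted child $c$, set $A\leftarrow R(c)$ and go to step 5.
4. *Scan.* Run Scan$(u,a,b_j)$, where this is the $j$-th scan of the execution. If it returns *none*, **output $u$ and halt**. If it returns the claim of a light child $c$, set $A\leftarrow R(c)\setminus U$. Otherwise set $A\leftarrow V$.
5. *Update.* Multiply $w(v)$ by $\theta$ for every $v\notin A$, and normalize $w$.

Each heavy child adds weight more than $\theta$ to $U$, so there are fewer than $1/\theta$ of them. Since $U$ only grows, every light child satisfies $w(R(c)\setminus U)\le\theta$ for the final $U$.

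**Complexity Analysis.** Apart from probing claims, a round takes $O(|V||E|)$ time, using one graph traversal per inspected node.

### 3.2 Theoretical Guarantees

Lemmas 1–4 hold for every $e$-bounded oracle and every evidence rule for $e$. Lemmas 1 and 2 hold conditionally on everything that happened before the claims were created.

**Lemma 1 (Single Claim).** Let $a>0$. A false claim is ever accepted at level $a$ with probability at most $\exp(-a)$. A true claim receives at most $T(a)$ probes in expectation before it is accepted at level $a$. The symmetric statements hold for rejection.

**Lemma 2 (Scan).** Scan$(u,a,b)$ accepts a false claim with probability at most $(d+1)\exp(-a)$. If $t=u$, it makes at most $(d_t+1)T(b)$ queries in expectation. If $t\ne u$, it returns *none* with probability at most $\exp(-b)$, and its expected number of queries is at most

$$\frac{d}{2\gamma^2}+T(a)+d\exp(-b)\,T(b).$$

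The leading term depends on neither confidence level, and the bound allows several children to reach the target.

Call a round *heavy* if $t\notin R(u)$ or $t\in U$, *pivotal* if $t=u$, and *light* otherwise. Let $K_{\rm h}$, $K_{\rm p}$ and $K_{\rm l}$ be the expected numbers of such rounds.

**Lemma 3 (Rounds).** $K_{\rm h}=O(1+\ell_t\ln d)$, $K_{\rm p}\le2$, and $K_{\rm l}\le(1+O(\xi))\ell_t+O(1)$.

**Lemma 4 (Total Cost).** Suppose that $\kappa\ge1$ and $T(x)\le14(x+\kappa)/\gamma^2$ for all $x>0$. Then IGS-Scan is $\epsilon$-correct, and for every target $t$,

$$\mathbb E[N]\le(1+O(\kappa\xi))\frac{d\,\ell_t}{2\gamma^2}+(d_t+2)\,T\big(\Lambda+O(\ln(2+\ell_t))\big)+O\Big(\frac{\kappa d}{\gamma^2}\Big).$$

Substituting (1), with $\kappa=1$ and $D\ge2\gamma^2$, gives our upper bound.

**Theorem 1 (Query Complexity).** On every hierarchy, IGS-Scan with the informed rule is $\epsilon$-correct against every $e$-bounded oracle. For every target $t$,

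$$\mathbb E[N]\le(1+O(\xi))\frac{d\,\ell_t}{2\gamma^2}+\frac{(d_t+2)\Lambda}{D}+O\Big(\frac{d\ln(2+\ell_t)}{\gamma^2}\Big).$$

If the target is drawn from $p$, Jensen's inequality lets us replace $d_t$ by $d$ and $\ell_t$ by $Q/\ln d$. Here $Q$ is the entropy of $p$, which [13] calls the search uncertainty. At fixed $e$, Theorem 1 therefore saves a factor of order $(\ln d)/\epsilon$ on the $\log n$ term of [13], and pays for confidence only additively.

## 4 OPTIMALITY

For $h\ge1$, let $\mathcal T_h$ be the tree of words over $\{1,\dots,d\}$ of length at most $h+1$, where each word points to its one-letter extensions. A node reaches a target exactly when it is a prefix of that target.

Two words $v,v'$ of length $h$ are *neighbors* if they differ in exactly one position. Each word has $m=h(d-1)$ neighbors. Let $N_{v,v'}$ count the queries at nodes that are prefixes of $v'$ but not of $v$. Put $\chi(s)=s(1+\ln(1/s))$ and $\chi(0)=0$. This function is concave and increasing on $[0,1]$. Subscripts on $\mathbb P$ and $\mathbb E$ indicate the target.

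**Lemma 5 (Two Neighbors).** Consider an algorithm that is $\epsilon$-correct against the uniform oracle, with output $\hat t$. For neighbors $v,v'$, let $\sigma=\frac12\big(\mathbb P_v(\hat t=v')+\mathbb P_{v'}(\hat t=v)\big)$. Then

$$\frac{\mathbb E_v[N_{v,v'}]+\mathbb E_{v'}[N_{v',v}]}{2}\ge\frac{1-\epsilon-\chi(\sigma)}{2\gamma^2}.$$

For a fixed target, different neighbors account for disjoint sets of queries. These sets are also disjoint from the queries needed to verify the target, so all the costs add.

**Theorem 2 (Lower Bound).** Suppose an algorithm on $\mathcal T_h$ is $\epsilon$-correct against the uniform oracle. Under that oracle, with a uniformly random target of length $h$,

$$\mathbb E[N]\ge\frac{m\,(1-\epsilon-\chi(\epsilon/m))}{2\gamma^2}+\frac{(d+1)\,\mathrm{kl}(1-\epsilon,\epsilon)}{D}.$$

If the algorithm is $\epsilon$-correct against every node-wise oracle with all $e_q<1/2$, then $D$ may be replaced by $C$.

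Theorems 1 and 2 together give the main result.

**Theorem 3 (Minimax Query Complexity).** Let

$$B=\frac{(1-\epsilon)\,dL}{2\gamma^2}+\frac{d\Lambda}{D}.$$

For all $n>d\ge2$, $0<e<1/2$ and $0<\epsilon\le1/4$, we have $N^*(n,d,e,\epsilon)=\Theta(B)$. If $n\ge d^3$, then

$$|N^*(n,d,e,\epsilon)-B|\le O\Big(\xi+\frac{\ln L}{L}\Big)\,B.$$

The lower bound uses only trees and the uniform oracle. In the limit, then, neither overlapping subgraphs nor varying error rates make the worst case harder.

Noise multiplies the term in $n$ by $1/\gamma^2$. This is smaller than the inverse channel capacity $(\ln2)/C$, which governs noisy binary search [2, 6, 11]. At $e=0.1$, the two factors are about $1.56$ and $1.88$.

## 5 UNKNOWN ERROR RATES

Error rates are rarely known in practice. Theorem 3 of [13] handles this within a parametric worker model, given a suitable initialization and enough earlier interactions. We need no estimation, because the passes of Scan do not depend on $e$. It suffices to replace the evidence rule by a mixture in the style of Robbins [15]. The *blind rule* is

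$$F(x,y)=\int_0^1(1+s)^x(1-s)^y f(s)\,ds,\qquad f(s)=\frac{1}{s\,(1+\ln(1/s))^2}.$$

In this section, $\kappa=\ln(3+\ln(1/\gamma))$. This quantity appears only in the analysis.

**Lemma 6 (Blind Rule).** For every $e\in(0,1/2)$, the blind rule is an evidence rule with

$$T(x)\le\frac{x+2\kappa+\ln(1+x+2\kappa)+3}{C}.$$

**Theorem 4 (Query Complexity without Error Rates).** IGS-Scan with the blind rule does not take $e$ as input. For every $e\in(0,1/2)$, it is $\epsilon$-correct against every $e$-bounded oracle, and for every target $t$,

$$\mathbb E[N]\le(1+O(\kappa\xi))\frac{d\,\ell_t}{2\gamma^2}+\frac{(d_t+2)(\Lambda+\ln(1+\Lambda))}{C}+O\Big(\frac{d\,(\kappa+\ln(2+\ell_t))}{\gamma^2}\Big).$$

**Theorem 5 (Price of Unknown Rates).** Let $n\ge d^3$ and

$$B'=\frac{(1-\epsilon)\,dL}{2\gamma^2}+\frac{d\Lambda}{C}.$$

(i) There is one algorithm that, on every hierarchy and for every $e\in(0,1/2)$, is $\epsilon$-correct against all $e$-bounded oracles and has cost at most $\big(1+O(\kappa\xi+(\kappa+\ln L)/L)\big)B'$.

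(ii) On some tree with at most $n$ nodes and out-degree $d$, every algorithm that is $\epsilon$-correct against all node-wise oracles with rates below $1/2$ has cost at least $\big(1-O(1/d+(\ln L)/L)\big)B'$.

## 6 RELATED WORK

### 6.1 Interactive Graph Search

Tao et al. [17] introduced IGS, and Lu et al. [14] obtained the optimal order for a perfect oracle. Cong et al. studied the average case [5] and Bayesian search with known error rates [4]. Linghu et al. [13] added entropy-based selection and online estimation. We know of no earlier bound for noisy IGS on DAGs that is tight in $n$, $d$, $e$ and $\epsilon$ together.

### 6.2 Search with Noisy Answers

Feige et al. [9] showed that constant noise costs only a constant factor for binary search and for OR. Sharp constants are known for binary search [2, 6, 11] and for OR [20]. Our term $d\Lambda/D$ is the OR cost of Zhu et al. [20], applied to the children of the target. Gaining a factor $1-\epsilon$ by sometimes giving up is a device from [2].

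Multiplicative weights around a weighted median come from noisy graph search [6, 7, 8]. The edge queries of [7] coincide with reachability queries on trees. Random-walk methods achieve logarithmic cost on binary trees with known [19] or unknown [18] observation models.

### 6.3 Sequential Testing and Bandits

Scanning for one good source among many is classical [3, 21]. The passes of Scan are a form of the myopic rule for the bandit problems of Feldman [10] and Rodman [16], and Lemma 5 is a stopped version of Feldman's two-armed problem. Summing over neighboring targets follows Assouad [1]. What we add is a reduction that keeps the single-level constant on an arbitrary DAG, a matching lower bound across levels, and the treatment of unknown rates.

## 7 DISCUSSION

**Bounded Degree.** For fixed $d$, Theorem 3 determines the complexity only up to a constant factor. The relative error $\xi$ decays slowly, and we have not tuned the parameters or run experiments. Our upper bounds concern IGS-Scan and do not reanalyze the greedy rule of [13].

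**Oracle Model.** We assume that each answer, after any aggregation over workers, has conditional error probability bounded below $1/2$. This excludes permanent mistakes and crowds whose aggregated answers are mostly wrong.

## 8 CONCLUSION

We determined the minimax expected query complexity of noisy IGS on DAGs up to absolute constants, and found its leading constants as $d$ and $\log_d n$ grow. In that limit and at a fixed noise level, unknown error rates affect only the cost of verifying the final answer.

## APPENDIX: PROOFS

### A.1 Proof of Lemma 1

A probe supports a false claim with conditional probability at most $e$, and $F(x+1,y)\ge F(x,y+1)$. By (R1), $F(x,y)$ is then a nonnegative supermartingale starting at $1$. Ville's maximal inequality bounds the probability that it reaches $\exp(a)$ by $\exp(-a)$.

For a true claim, consider its *score* $Z=\alpha x-\beta y$. Each probe raises $Z$ by at least $\mu$ in conditional expectation. By (R2), $Z\le z(a)+\alpha$ up to and including the time of acceptance. So the expected number of probes up to any finite time is at most $(z(a)+\alpha)/\mu=T(a)$, and monotone convergence applies.

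Rejecting a claim is the same as accepting its negation, which gives the symmetric statements. □

### A.2 Proof of Lemma 2

The bound on false acceptance follows from Lemma 1 and a union bound. If $t=u$, all $d_t+1$ claims are false, and each receives at most $T(b)$ probes in expectation.

Now let $t\ne u$ and fix a true claim $i^*$. Returning *none* requires rejecting $i^*$, which has probability at most $\exp(-b)$. We count the probes of true and false claims separately.

*True claims.* At any time, only the most recently probed claim can have a positive counter. Since $\alpha\le\beta$, all other claims have score at most $0$. The sum of the scores of all true claims is therefore always at most $z(a)+\alpha$. Each probe of a true claim raises this sum by at least $\mu$ in conditional expectation. As in A.1, the true claims together receive at most $T(a)$ probes in expectation.

*False claims.* Attach an independent uniform variable $W_{i,r}\in[0,1]$ to the $r$-th probe of claim $i$. Let that answer be wrong exactly when $W_{i,r}$ is below its conditional error probability. This does not change the law of the execution. Define also a *shadow answer*, which is wrong exactly when $W_{i,r}<e$. Whenever the real answer is wrong, so is the shadow answer.

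Let $X_i(r)$ be the number of correct minus wrong answers among the first $r$ shadow answers of claim $i$. The $X_i$ are independent $\pm1$ random walks with drift $\gamma$, and they are independent of the list order. Put $M=-\min_{r\ge0}X_{i^*}(r)$. The gambler's ruin formulas give $\mathbb P(M\ge k)=\rho^k$, and each $X_i$ first reaches $k\ge0$ after $k/\gamma$ steps in expectation.

Fix a false claim $i$, and let $I_i$ indicate that it precedes $i^*$ in the list. There are two cases.

- *Claim $i^*$ is not rejected.* Its counter after $r$ probes is at least $X_{i^*}(r)\ge-M$, so the scan cannot move beyond $i^*$ in pass $M+1$. Claim $i$ is thus visited in at most $M+I_i$ passes. Its counter after $r$ probes is at most $-X_i(r)$. Its number of probes is therefore at most the time at which $X_i$ first reaches $M+I_i$. By independence, this time has expectation
$$\frac1\gamma\Big(\frac{\rho}{1-\rho}+\frac12\Big)=\frac{1+\rho}{2\gamma(1-\rho)}=\frac1{2\gamma^2}.$$
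- *Claim $i^*$ is rejected.* By monotonicity of $F$, the shadow answers of $i^*$ also reach the rejection threshold. By Lemma 1, this shadow event has probability at most $\exp(-b)$. Again by monotonicity, claim $i$ is probed at most until its own shadow answers would reject it. That time has mean at most $T(b)$ and is independent of the shadow event.

So claim $i$ receives at most $1/(2\gamma^2)+\exp(-b)T(b)$ probes in expectation. There are at most $d$ false claims. □

### A.3 Proof of Lemma 3

Every round ends almost surely by Lemmas 1 and 2, and its type is determined before its first query. Call a round *clean* if no Test gives a wrong verdict and its scan, if any, accepts no false claim. A round has at most $d+1$ tests. Given the past, it fails to be clean with probability at most

$$\eta:=2(d+1)\exp(-a)=\frac1{16d}.$$

Let $\Psi=\ln(1/w(t))$ while the algorithm runs, and let $\Psi=0$ after it halts. Then $\Psi\ge0$, and initially $\Psi=\ell_t\ln d$. An update raises $\Psi$ by at most $\ln(1/\theta)\le\ln(2d)$. If $t\in A$, the update lowers $\Psi$ by

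$$\ln\frac1{w(A)+\theta(1-w(A))}.\tag{2}$$

Put $g=\ln(1/(2\theta))$. Then $g\ge\ln2$ and $\ln(1/\theta)\le2g$. Also $\eta\ln(2d)\le0.05$.

*Heavy rounds.* A clean heavy round reaches step 5 without a scan, with $t\in A$ and $w(A)\le1/2$. By (2), $\Psi$ drops by at least $\ln(8/5)$. The expected drop is at least $(1-\eta)\ln(8/5)-0.05\ge1/3$.

*Light rounds.* Here $t\in R(c)\setminus U$ for some light child $c$, so $w(t)\le\theta$ and $\Psi\ge g$. A clean light round reaches the scan. If the scan returns *none*, then $\Psi$ falls to $0$. Otherwise it returns a true claim, which must belong to a light child. Then $t\in A$ and $w(A)\le\theta$, so (2) is at least $g$. The expected drop is at least $(1-\eta)g-2\eta g=(1-3\eta)g$.

*Pivotal rounds.* A clean pivotal round reaches the scan, which returns *none*, and the algorithm halts. There is at most one last round, so $(1-\eta)K_{\rm p}\le1$ and $K_{\rm p}\le2$. The expected drop is at least $-0.05$.

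Sum the expected drops over the first $k$ rounds, use $\Psi\ge0$, and let $k\to\infty$. We get

$$K_{\rm h}/3+(1-3\eta)\,g\,K_{\rm l}\le\ell_t\ln d+1.$$

Finally, $g\ge\max\{\ln2,\ \ln d-3\ln\ln(8d)-\ln2\}$. Hence $\ln d/((1-3\eta)g)\le1+O(\xi)$ for all $d\ge2$. □

### A.4 Proof of Lemma 4

By Lemma 3, the algorithm halts almost surely. A wrong output requires a scan with $u\ne t$ to return *none*. By Lemma 2, this has probability at most $\sum_{j\ge1}\exp(-b_j)=\epsilon$. We split the expected cost into four parts.

*Tests and the terms $T(a)$ of Lemma 2.* These contribute at most $(2+1/\theta)T(a)$ per round. Since $1/\theta\le4+d/\ln^3(8d)$ and $T(a)=O(\kappa\ln d/\gamma^2)$, this is $O(\kappa d/(\gamma^2\ln^2d))$. There are $O(1+\ell_t\ln d)$ rounds in expectation, so the total is $O(\kappa\xi d\ell_t/\gamma^2+\kappa d/\gamma^2)$.

*The terms $d/(2\gamma^2)$.* A heavy round runs a scan only if it is not clean. The expected number of scans with $u\ne t$ is therefore at most

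$$K_{\rm l}+\eta K_{\rm h}\le(1+O(\xi))\ell_t+O(1).\tag{3}$$

Multiplying by $d/(2\gamma^2)$ gives the leading term.

*The terms $d\exp(-b_j)T(b_j)$.* Each index $j$ is used at most once, and $\epsilon\Lambda\le1$. The total is at most

$$\frac{14d}{\gamma^2}\sum_{j\ge1}\frac{\epsilon\,(\Lambda+\ln(j(j+1))+\kappa)}{j(j+1)}=O\Big(\frac{\kappa d}{\gamma^2}\Big).$$

*Scans in pivotal rounds.* Let $J\ge1$ be the total number of scans. By (3) and $K_{\rm p}\le2$, we have $\mathbb E[J]=O(1+\ell_t)$. Consider a pivotal round preceded by $j-1$ scans. Its scan costs at most $(d_t+1)T(b_j)$ in expectation. With conditional probability at least $1-\eta$, this round is the last one and $J=j$. Hence these scans together cost at most

$$\frac{d_t+1}{1-\eta}\,\mathbb E[T(b_J)]\le(d_t+2)\,T\Big(\Lambda+\ln\big(\mathbb E[J](\mathbb E[J]+1)\big)\Big).$$

The last step is Jensen's inequality for the concave function $x\mapsto T(\Lambda+\ln(x(x+1)))$. Adding the four parts proves the lemma, and with it Theorem 1. □

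### A.5 Proof of Lemma 5

Draw the target uniformly from $\{v,v'\}$. Call a query *informative* if its node is a prefix of exactly one of $v,v'$. Call it *charged* if, in addition, that word is not the target. The left side of the lemma is the expected number of charged queries.

Other queries do not change the posterior. Let $k$ be the absolute difference between the numbers of informative answers favoring $v$ and favoring $v'$. Given the transcript and the algorithm's coins, the less likely target has posterior $\pi_k=\rho^k/(1+\rho^k)$. So the next informative query is charged with conditional probability at least $\pi_k$. Define

$$\Phi(k)=\pi_k\Big(\frac k\gamma+\frac1{\gamma^2}\Big).$$

We claim that an informative query lowers $\Phi$ by exactly $\pi_k$ in conditional expectation. For $k=0$, the next state is $1$, and

$$\Phi(0)-\Phi(1)=\frac1{2\gamma^2}-\frac{e(1+\gamma)}{\gamma^2}=\frac12.$$

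For $k\ge1$, let $P_\pm$ be the probability of moving to $k\pm1$. Bayes' rule gives $P_+\pi_{k+1}=e\pi_k$ and $P_-\pi_{k-1}=(1-e)\pi_k$. Therefore

$$P_+\Phi(k+1)+P_-\Phi(k-1)=\pi_k\Big(\frac{k-\gamma}\gamma+\frac1{\gamma^2}\Big)=\Phi(k)-\pi_k.$$

Let $k^\dagger$ be the state at termination. Since $\Phi$ is bounded, summing over queries gives

$$\mathbb E[\text{charged queries}]\ge\frac1{2\gamma^2}-\mathbb E[\Phi(k^\dagger)].\tag{4}$$

It remains to bound the last term. Write $\pi=\pi_{k^\dagger}$. From $k^\dagger/\gamma=\ln((1-\pi)/\pi)/D$ and $D\ge2\gamma^2$,

$$2\gamma^2\Phi(k^\dagger)\le2\pi+\pi\ln\frac{1-\pi}\pi\le\min\{1,\ \pi+\chi(\pi)\},$$

where the bound $1$ uses $\ln x\le x-1$.

Let $S$ be the event $\hat t\in\{v,v'\}$. The error probability equals $\mathbb P(S^c)+\sigma$, so $\mathbb P(S^c)\le\epsilon-\sigma$. On $S$, the output is wrong with posterior probability at least $\pi$, so $\mathbb E[\pi\mathbf 1_S]\le\sigma$. Jensen's inequality, applied to $\pi\mathbf 1_S$, now gives

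$$2\gamma^2\,\mathbb E[\Phi(k^\dagger)]\le(\epsilon-\sigma)+\sigma+\chi(\sigma).$$

Substituting into (4) completes the proof. □

### A.6 Proof of Theorem 2

Fix a target $v$ of length $h$. A node counted by $N_{v,v'}$ disagrees with $v$ in exactly one position. That position and the letter there determine $v'$. Thus different neighbors count disjoint sets of nodes, and none of these sets contains $v$ or a child of $v$. Writing $N_q$ for the number of queries at $q$, we obtain

$$N\ge\sum_{v'\text{ neighbor of }v}N_{v,v'}+N_v+\sum_{c\text{ child of }v}N_c.\tag{5}$$

For each $v$, we have $\sum_{v'}\mathbb P_v(\hat t=v')\le\epsilon$. So the average of $\sigma$ over ordered pairs of neighbors is at most $\epsilon/m$. Average Lemma 5 over these pairs, using that $\chi$ is concave and increasing. For a uniform $v$, the first sum in (5) then has expectation at least $m(1-\epsilon-\chi(\epsilon/m))/(2\gamma^2)$.

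For the other terms we use the change-of-measure inequality [12, Lemma 1]. Suppose that answers at each node $q$ are independent Bernoulli variables, with mean $\nu_q\in(0,1)$ in one model and $\nu'_q\in(0,1)$ in another. For an algorithm that halts almost surely and any event $S$ determined by its execution,

$$\sum_q\mathbb E_\nu[N_q]\,\mathrm{kl}(\nu_q,\nu_q')\ge\mathrm{kl}\big(\mathbb P_\nu(S),\mathbb P_{\nu'}(S)\big).$$

Take $S=\{\hat t=v\}$, and let the first model be target $v$ with the uniform oracle. Moving the target to a child $c$ changes the true answer only at $c$. Moving it to the parent of $v$ changes the true answer only at $v$. Each of these $d+1$ nodes $q$ therefore satisfies $\mathbb E_v[N_q]\,D\ge\mathrm{kl}(1-\epsilon,\epsilon)$. With (5), this proves the first statement.

For the second statement, also change the error rate of that single node to $e'<1/2$ in the alternative model. The divergence becomes $\mathrm{kl}(e,1-e')$, which tends to $C$ as $e'\uparrow1/2$. □

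### A.7 Proof of Theorem 3

For $\epsilon\le1/4$,

$$\mathrm{kl}(1-\epsilon,\epsilon)=(1-2\epsilon)\ln\frac{1-\epsilon}\epsilon\ge\max\{\Lambda/4,\ \Lambda-2\},$$

and $1-\epsilon-\chi(\epsilon/m)\ge3/4-\chi(1/4)>0.15$.

*Constant factors.* Theorem 1 with the uniform prior gives $N^*=O(B)$, since $\ell_t\le L$ and $L\ge1$.

If $n\ge d^3$, take $h=\lfloor L\rfloor-2$. Then $\mathcal T_h$ has at most $d^{h+2}\le n$ nodes, and $h\ge\max\{1,L-3\}\ge L/4$. Theorem 2 gives $N^*=\Omega(B)$.

If $d<n<d^3$, use the star with $d$ leaves. Lemma 5 and its averaging do not use the last layer of $\mathcal T_1$, so some leaf costs $\Omega(d/\gamma^2)$. Comparing the root with each leaf as in A.6 shows that the root costs $\Omega(d\Lambda/D)$. Since $L<3$, the larger of these is $\Omega(B)$.

*Sharp lower bound.* Let $n\ge d^3$, with $h$ as above. Then $dL(1-3/L-1/d)\le m\le dL$ and $m\chi(\epsilon/m)\le1+\ln m=O(d\ln L)$. Also,

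$$\frac{(d+1)(\Lambda-2)}D\ge\frac{d\Lambda}D-\frac{d+1}{\gamma^2}.$$

Since $B\ge3dL/(8\gamma^2)$, Theorem 2 gives $N^*\ge(1-O(1/d+(\ln L)/L))B$. Here $1/d=O(\xi)$.

*Sharp upper bound.* With probability $\epsilon-\epsilon/L$, return the root without any query. Otherwise run IGS-Scan with the uniform prior and failure threshold $\epsilon/L$. This algorithm is $\epsilon$-correct. By Theorem 1, its cost is at most

$$\Big(1-\epsilon+\frac\epsilon L\Big)(1+O(\xi))\frac{dL}{2\gamma^2}+\frac{(d+2)(\Lambda+\ln L)}D+O\Big(\frac{d\ln L}{\gamma^2}\Big).$$

Using $D\ge2\gamma^2$ once more, this is at most $(1+O(\xi+(\ln L)/L))B$. □

### A.8 Proofs of Lemma 6 and Theorems 4 and 5

*Lemma 6.* The substitution $r=1+\ln(1/s)$ shows that $\int_0^1f=1$. The required monotonicity holds for each $s$. Property (R1) follows from $(1+s)(1-s)\le1$ and $e(1+s)+(1-e)(1-s)=1-\gamma s\le1$.

For (R2), take $\alpha=\ln(1+\gamma)$ and $\beta=-\ln(1-\gamma)$. Then $\alpha\le\min\{\beta,1\}$ and $\mu=C$. Put $Z=\alpha x-\beta y$. The function $s\mapsto x\ln(1+s)+y\ln(1-s)$ is concave, vanishes at $0$, and equals $Z$ at $\gamma$. It is therefore at least $Zs/\gamma$ on $[0,\gamma]$. Moreover, $f(s)\ge\exp(-2\kappa)/\gamma$ on $[\gamma/2,\gamma]$. For $Z\ge2$, it follows that

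$$F(x,y)\ge\exp(-2\kappa)\int_{1/2}^1\exp(Zr)\,dr\ge\frac{\exp(Z-2\kappa)}{2Z}.$$

The right side increases with $Z$. Given a level $a>0$, put $a'=a+2\kappa$ and $z(a)=a'+\ln(1+a')+2$. This function is increasing and concave, and $2\le z(a)\le2(1+a')$. So $Z\ge z(a)$ implies $F(x,y)\ge\exp(a)\exp(2)/4\ge\exp(a)$. This proves (R2) and the bound on $T$. □

*Theorem 4.* By Lemma 6 and $C\ge\gamma^2/2$, we have $T(x)\le2(2x+4\kappa+3)/\gamma^2\le14(x+\kappa)/\gamma^2$. So Lemma 4 applies. The inequality $\ln(1+\Lambda+y)\le\ln(1+\Lambda)+y$ for $y\ge0$ gives

$$T\big(\Lambda+O(\ln(2+\ell_t))\big)\le\frac{\Lambda+\ln(1+\Lambda)}C+O\Big(\frac{\kappa+\ln(2+\ell_t)}{\gamma^2}\Big),$$

and the theorem follows. □

*Theorem 5.* For (i), repeat the sharp upper bound of A.7 with the blind rule and Theorem 4. The only new terms are $O(\kappa\xi dL/\gamma^2+\kappa d/\gamma^2)$ and $(d+2)\ln(1+\Lambda+\ln L)/C$. Since $\ln(1+\Lambda+\ln L)\le2\ln L+\Lambda/L$, the latter is $O((\ln L)/L)B'$.

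For (ii), repeat the sharp lower bound of A.7 with the second statement of Theorem 2, using $C\ge\gamma^2/2$ in place of $D\ge2\gamma^2$. □
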